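\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{The Optimal Weight Bound for Steering Neural Inference\\ under Layerwise Approximate Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zamir showed that every ReLU network has an equivalent network whose output can be driven anywhere in $[-R,R]^m$ by errors of size $\delta$ in its layers. We determine how large the weights of such an attack need to be. For $R\ge2\delta$, at depth $k$ and with $w\ge 2m$ added neurons per layer, new weights of order
\[
\frac1w\sqrt{1+m\big((R/\delta)^{2/(k-1)}-1\big)}
\]
suffice. Weights of this order are also necessary in every network of width $O(w)$, with any $1$-Lipschitz activation. At the original overhead of $2m$ neurons, the new weights shrink by a factor $\Omega(\sqrt m)$ at every depth, and by $\Omega(m)$ in sufficiently deep networks.
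\end{abstract}

\section{Introduction}

Zamir~\cite{Zam26} recently proved that checking each layer of a neural network up to a tolerance $\delta$ need not constrain its output. The question was prompted by the approximate sum-check protocol of Bitan, DeStefano, Goldwasser, Ishai, Kalai, and Thaler~\cite{BDGIKT25}. Given a ReLU network of depth $k$, with $m$ outputs bounded by $R$ and weights bounded by $g>1$, his construction adds $2m$ neurons to each hidden layer. These neurons are silent in an exact evaluation, but they let a prover who stays within the tolerance produce any output in $[-R,R]^m$. The resulting weight bound is
\begin{equation}\label{eq:old}
\max\Big(g,\frac{2R}{\delta g^{k-2}}\Big)\ \ge\ \Big(\frac{2R}{\delta}\Big)^{1/(k-1)}.
\end{equation}
Later work on verifiable inference cites this obstruction~\cite{LY26} and studies related attacks experimentally~\cite{XWMCW26}. Backdoors activated by numerical error had also been built against robustness verifiers~\cite{ZBCMJ21,SBJ25}. We know of no earlier improvement of~\eqref{eq:old}.

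The bound~\eqref{eq:old} leaves room for a simple defense. It always exceeds $1$, whereas the entries of a wide weight matrix are typically much smaller, so a verifier could impose a cap on the committed weights. How low must the cap be? At width $W$, multiplying the Lipschitz constants of the layers excludes the attack for weights below a constant times $(R/\delta)^{1/(k-1)}/W$. This leaves a gap of order at least $W$.

We close the gap. For $R\ge2\delta$ the answer is governed by
\begin{equation}\label{eq:Lambda}
\Lambda:=\sqrt{1+m(\rho^{2/n}-1)},\qquad\text{where } \rho:=R/\delta,\quad n:=k-1.
\end{equation}
Theorem~\ref{thm:steer} makes any ReLU network steerable, without changing its function or depth, using $w\ge2m$ added neurons per layer and new weights $O(\Lambda/w)$. It needs no assumption on $g$. Theorem~\ref{thm:lower} shows that every steerable network of width $W$ has weights $\Omega(\Lambda/W)$, however it was built. All implied constants are absolute. There are three regimes:
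\[
\Lambda\asymp
\begin{cases}
\sqrt m\,\rho^{1/n}, & n\le\ln\rho,\\[2pt]
\sqrt{m\ln\rho/n}, & \ln\rho\le n\le m\ln\rho,\\[2pt]
1, & n\ge m\ln\rho.
\end{cases}
\]

We keep Zamir's idea of a silent channel running beside the original network, and change what the channel computes. Replacing his diagonal matrices by dense ones gives the first regime. Beyond it, the weights become too small for a layer to amplify $m$ independent directions. The prover therefore packs the target into fewer than $m$ numbers, and the network unpacks them along a space-filling curve. The unpacking is scheduled so that the channel is wide for only a few layers. For the converse we cover the reachable states by balls whose radii grow geometrically with depth.

The tools are classical. Tent maps in ReLU networks appear in~\cite{Tel16}. Bailey and Telgarsky~\cite{BT18} used their iterates to fill a cube from fewer dimensions, and theirs is the construction closest to our decoder. They optimize the numbers of neurons and layers, while we optimize the magnitude of the weights. We also use rescaling of ReLU layers (see~\cite{NTS15}) and Kashin's theorem~\cite{Kas77,LPRTV05}. The lower bound uses the Gaussian proof of the dual Sudakov inequality~\cite[Section~3.3]{LT91}, applied layer by layer in the manner of covering bounds such as~\cite{BFT17}.

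\section{Model: layerwise checks and reachable outputs}

We work in the model of~\cite{Zam26}, in which weights and transcripts are real. A network $F=(A_1,\dots,A_k)$ of depth $k\ge2$, with coordinatewise activation $\sigma$, computes
\[
F(x)=A_k\,\sigma(A_{k-1}\cdots\sigma(A_1x))\in\mathbb R^m.
\]
Its \emph{width} is the largest dimension of its $n=k-1$ hidden layers. It has \emph{weight bound} $g$ if all matrix entries lie in $[-g,g]$. It has \emph{output bound} $R$ if $\|F(x)\|_\infty\le R$ on a given set of admissible inputs.

\begin{definition}[Consistency and steering]
A transcript $(\widehat y_0,\dots,\widehat y_k)$ is \emph{$\delta$-consistent} for $F$ on input $x$ if $\widehat y_0=x$,
\[
\|\widehat y_i-\sigma(A_i\widehat y_{i-1})\|_\infty\le\delta\quad(1\le i<k),
\qquad
\|\widehat y_k-A_k\widehat y_{k-1}\|_\infty\le\delta.
\]
The final vectors $\widehat y_k$ of such transcripts are the \emph{reachable outputs}. The network is \emph{steerable} at $x$ if every point of $[-R,R]^m$ is reachable.
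\end{definition}

\noindent
Throughout, $\rho$, $n$ and $\Lambda$ are as in~\eqref{eq:Lambda}, and $\tau:=(\ln\rho)/n$. Thus $\Lambda^2=1+m(e^{2\tau}-1)$.

\section{Construction: exact equivalence, steering with small weights}

In this section $\sigma=\mathrm{ReLU}$.

\begin{theorem}[Universal steering with small weights]\label{thm:steer}
There is an absolute constant $C\ge1$ with the following property. Let $F$ be a ReLU network of depth $k\ge2$, width $\bar m$, output dimension $m$, weight bound $g>0$ and output bound $R$. Let $0<\delta\le R/2$, and let $w\ge2m$ be an integer. Then there is a depth-$k$ ReLU network $F'$ of width at most $\bar m+w$ and weight bound
\[
\max\Big(g,\ \frac{C\Lambda}{w}\Big)
\]
such that:
\begin{enumerate}
\item \textbf{(Exact equivalence)} $F'(x)=F(x)$ for every $x$.
\item \textbf{(Steering)} $F'$ is steerable at every admissible input.
\end{enumerate}
\end{theorem}

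This contains the theorem of~\cite{Zam26}, which allows width $\bar m+O(m)$. Indeed $\Lambda\le\sqrt m\,\rho^{1/n}$, so $w=\lceil2Cm\rceil$ gives new weights at most $\rho^{1/n}/(2\sqrt m)$, which is below~\eqref{eq:old}. If $R<2\delta$, apply the theorem with output bound $2\delta$; the same $w$ then gives new weights at most $1$.

\paragraph{Construction.}
A \emph{channel} of length $\ell$ is a sequence of matrices $(B_1,\dots,B_\ell)$, computing
\[
G(u)=B_\ell\,\sigma(B_{\ell-1}\cdots\sigma(B_1u))\in\mathbb R^m.
\]
Its width is the largest number of columns of any $B_i$. It is \emph{$\eta$-filling} if for each $v\in[-\frac12,\frac12]^m$ some $u$ with $\|u\|_\infty\le1$ satisfies $\|G(u)-v\|_\infty\le\eta$. The \emph{cost} of a matrix $B$ with $D$ columns is
\[
\kappa(B):=D\max_{a,b}|B_{ab}|,
\]
and the cost of a channel is the product of the costs of its matrices. The first step reduces the theorem to finding a filling channel of low cost. The other three supply its parts.

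\smallskip
\noindent\textbf{Attaching a channel.}

\begin{lemma}\label{lem:attach}
Suppose there is a $\frac1{4\rho}$-filling channel of length $n$, width at most $w$ and cost $\kappa$. Then the conclusions of Theorem~\ref{thm:steer} hold with weight bound $\max\big(g,\,2(4\rho\kappa)^{1/n}/w\big)$.
\end{lemma}

\begin{proof}
Let $B_i$ have $D_i$ columns. No $B_i$ is zero, since the channel is $\frac18$-filling. Replace each coordinate read by $B_i$ with $r_i:=\lfloor w/D_i\rfloor\ge w/(2D_i)$ copies. That is, repeat each column of $B_i$ $r_i$ times, divide by $r_i$, and, if $i>1$, repeat the rows of $B_{i-1}$ accordingly. On the repeated input $\widetilde u$ the output is still $G(u)$. The entries of the $i$th matrix now have magnitude at most $2\kappa(B_i)/w$.

Multiply the $i$th matrix by $(4\rho\kappa)^{1/n}/\kappa(B_i)$ and call the result $\widetilde B_i$. Its entries have magnitude at most $2(4\rho\kappa)^{1/n}/w$. The multipliers have product $4\rho$, so by positive homogeneity the new channel maps $\widetilde u$ to $4\rho\,G(u)$. Define
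\[
A_1':=\begin{pmatrix}A_1\\0\end{pmatrix},\qquad
A_i':=\begin{pmatrix}A_i&0\\0&\widetilde B_{i-1}\end{pmatrix}\quad(1<i<k),\qquad
A_k':=\big(A_k\ \ \widetilde B_n\big).
\]

\emph{Exact equivalence.} In an exact evaluation the added coordinates vanish in the first layer, and hence in all hidden layers.

\emph{Steering.} Given an admissible $x$ and $z\in[-R,R]^m$, put $v:=(z-F(x))/(4R)\in[-\frac12,\frac12]^m$. Choose $u$ by the filling property. The prover reports $\widehat y_1=(\sigma(A_1x),\,\delta\widetilde u)$, which is within tolerance, and evaluates the remaining hidden layers exactly. Then
\[
\|A_k'\widehat y_{k-1}-z\|_\infty=\|F(x)+4R\,G(u)-z\|_\infty=4R\,\|G(u)-v\|_\infty\le\delta,
\]
so the prover may report $\widehat y_k=z$.
\end{proof}

\smallskip
\noindent\textbf{Making a layer dense.}
The identity on $D$ coordinates costs $D$. When the state is nonnegative, it can be spread over two layers that each cost $O(\sqrt D)$. The same holds for any matrix whose rows have bounded $\ell_1$ norm.

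\begin{lemma}\label{lem:flat}
Let $S$ have $D$ columns and rows of $\ell_1$ norm at most $b$, and put $\alpha:=\sqrt{2/(D+1)}$. Then $S=PK$, where $K$ is a $(D+1)\times D$ matrix with entries in $[0,2\alpha]$ and $P$ has entries in $[-b\alpha,b\alpha]$. In particular, $Sy=P\sigma(Ky)$ for all $y\ge0$, and $\kappa(K)\kappa(P)\le4bD$.
\end{lemma}

\begin{proof}
The discrete Hartley matrix
\[
H_{ij}=\frac1{\sqrt{D+1}}\Big(\cos\frac{2\pi ij}{D+1}+\sin\frac{2\pi ij}{D+1}\Big),\qquad 0\le i,j\le D,
\]
is orthogonal, has entries in $[-\alpha,\alpha]$, and has a constant column $j=0$. Delete that column to obtain $U$, and let $J$ be the all-ones matrix of the same shape. Then $U^{\mathsf T}U=I$ and $U^{\mathsf T}J=0$. Take $K:=U+\alpha J$ and $P:=SU^{\mathsf T}$.
\end{proof}

\smallskip
\noindent\textbf{An unpaired layer.}
When $n$ is odd, one layer has no partner. For it we use the sign-matrix form of Kashin's theorem~\cite{LPRTV05}: there is an absolute $c>0$ such that for every $D\ge1$ and $N=\lceil3D/2\rceil$, some $\Gamma\in\{\pm1\}^{N\times D}$ satisfies
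\begin{equation}\label{eq:kashin}
\|\Gamma y\|_1\ge cN\|y\|_2\qquad\text{for all }y\in\mathbb R^D.
\end{equation}
(Finitely many small values of $D$ can always be handled by taking any sign matrix of full column rank and decreasing $c$.) The next lemma is its standard dual form.

\begin{lemma}\label{lem:kashin}
For every $D\ge1$ and $N=\lceil3D/2\rceil$, there is a $D\times N$ matrix $Q$ with $\kappa(Q)\le\sqrt D/c$ and $Q[-1,1]^N\supseteq[-1,1]^D$.
\end{lemma}

\begin{proof}
Take $Q:=\frac{\sqrt D}{cN}\Gamma^{\mathsf T}$. By~\eqref{eq:kashin}, the support function of the compact convex set $Q[-1,1]^N$ satisfies $\|Q^{\mathsf T}y\|_1\ge\sqrt D\|y\|_2\ge\|y\|_1$. The right side is the support function of $[-1,1]^D$.
\end{proof}

\smallskip
\noindent\textbf{Unpacking the target.}
By Lemma~\ref{lem:flat}, it remains to keep the \emph{geometric mean} of the layer dimensions small. We encode the target in one orbit of the tent map. The prover supplies evenly spaced points of the orbit, and the channel repeatedly computes the points halfway between them. Each stage is about twice as wide as the previous one, but only half as deep.

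\begin{lemma}\label{lem:decode}
For all integers $\ell,L\ge1$ there are an integer $\mu$ with $1\le\mu\le\min\big(m,\,1+\frac{2mL}{\ell+1}\big)$ and a channel $(S_1,\dots,S_\ell)$ such that:
\begin{enumerate}
\item it is $2^{-L}$-filling, using only inputs in $[0,1]^{\mu+1}$;
\item every row of every $S_i$ has $\ell_1$ norm at most $7$;
\item the numbers $D_i$ of columns satisfy $D_i\le1+3m/2$ and $\prod_{i=1}^\ell D_i\le(12\mu)^\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Index the outputs by $0,\dots,m-1$, and let $I_j$ be the set of indices divisible by $2^j$. Then $|I_j|=\lceil m/2^j\rceil\le2|I_{j+1}|$. Let $h\ge0$ be the largest integer with $(2^h-1)L\le\ell-1$, and put $\mu:=|I_h|$. Maximality gives $2^{h+1}L\ge\ell+1$, which proves the bound on $\mu$.

\emph{Encoding.} The tent map $T(p):=2p-4\sigma(p-\frac12)$ sends each half of $[0,1]$ affinely onto $[0,1]$. Its iterate $T^L$ therefore sends each closed dyadic interval of length $2^{-L}$ in $[0,1]$ onto $[0,1]$. Given $v\in[-\frac12,\frac12]^m$, let $E_a$ be such an interval containing $v_a+\frac12$. Choose any $c_{m-1}\in E_{m-1}$. Going backwards, choose $c_a\in E_a$ with $T^L(c_a)=c_{a+1}$. Then
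\begin{equation}\label{eq:orbit}
|c_a-\tfrac12-v_a|\le2^{-L}\qquad(0\le a<m).
\end{equation}
The input is $u=(s,(c_a)_{a\in I_h})$ with $s=1$. The coordinate $s$ takes the place of a bias.

\emph{Decoding.} We list the $\ell$ states read by $S_1,\dots,S_\ell$. All their coordinates are nonnegative. The first $\ell-(2^h-1)L\ge1$ states equal $u$ and are joined by identity matrices. They are followed by stages $j=h-1,\dots,0$, where stage $j$ has $2^jL$ states, numbered $t=0,\dots,2^jL-1$. State $t$ of stage $j$ consists of $s$, the values $c_a$ for $a\in I_{j+1}$, and, for each $a\in I_j\setminus I_{j+1}$, the pair
\[
\big(p,\ \sigma(p-s/2)\big),\qquad p=T^t(c_{a-2^j}).
\]
Note that $a-2^j\in I_{j+1}$ for these $a$.

The value $T(p)$ is the linear form with coefficients $(2,-4)$ in this pair. In the last state of the stage it equals $T^{2^jL}(c_{a-2^j})=c_a$. Thus every $c_a$ with $a\in I_j$ is a linear form of $\ell_1$ norm at most $6$ in the last state of stage $j$. It follows that each state is obtained from the preceding one by a matrix independent of $v$, with rows of $\ell_1$ norm at most $6+\frac12$, followed by $\sigma$. The last matrix outputs $(c_a-s/2)_{a\in I_0}$ and obeys the same bound. With~\eqref{eq:orbit}, this proves the first two claims.

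\emph{Dimensions.} The initial states have dimension $1+\mu\le\min(3\mu,1+m)$. A state of stage $j$ has dimension
\[
1+2|I_j|-|I_{j+1}|\ \le\ 1+\tfrac32|I_j|\ \le\ 3\mu\,2^{h-j}.
\]
In particular, all dimensions are at most $1+3m/2$. Finally,
\[
\sum_{j=0}^{h-1}(h-j)\,2^jL=(2^{h+1}-h-2)L\le2\ell,
\]
so the product of the dimensions is at most $(3\mu)^\ell\,2^{2\ell}$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:steer}.}
Put $\nu:=1+m\min(1,\tau)$. We claim that there is a $\frac1{4\rho}$-filling channel of length $n$, width at most $2m$ and cost at most $(C_1\nu)^{n/2}$, where $C_1$ is an absolute constant.

\smallskip
\emph{Small cases.} If $m\le3$, take $n-1$ identity matrices of order $2m$, followed by the map $(u^+,u^-)\mapsto u^+-u^-$, as in~\cite{Zam26}. This channel sends $(\sigma(v),\sigma(-v))$ to $v$ and costs at most $6^n$. If $n=1$, take the matrix of Lemma~\ref{lem:kashin} with $D=m$. It has at most $2m$ columns and costs at most $\sqrt m/c$. Here $m\le2\nu$, because $\tau\ge\ln2$.

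\smallskip
\emph{The general case.} Let $m\ge4$ and $n\ge2$. Apply Lemma~\ref{lem:decode} with
\[
\ell:=\lfloor n/2\rfloor,\qquad L:=\lceil\log_2(4\rho)\rceil\le6\ln\rho.
\]
Since $\ell+1>n/2$, we have $\mu\le\min(m,1+24m\tau)\le24\nu$. Replace each $S_i$ by the two matrices $K_i,P_i$ of Lemma~\ref{lem:flat}. This does not change the output on nonnegative inputs. The new channel has length $2\ell$, width at most $2+3m/2\le2m$, and cost at most
\[
\prod_{i=1}^\ell 28D_i\le(336\mu)^\ell.
\]
This proves the claim for even $n$.

If $n$ is odd, prepend the matrix $Q$ of Lemma~\ref{lem:kashin} with $D=\mu+1$. Every $u\in[0,1]^{\mu+1}$ equals $Qu'=\sigma(Qu')$ for some $u'$ with $\|u'\|_\infty\le1$, so the filling property is preserved. The matrix $Q$ has at most $\lceil3(m+1)/2\rceil\le2m$ columns and costs at most $\sqrt{2\mu}/c$. The claim follows.

\smallskip
\emph{Weight bound.} Lemma~\ref{lem:attach} now gives equivalence and steering, with new weights at most
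\[
\frac2w\,(4\rho)^{1/n}\sqrt{C_1\nu}\ \le\ \frac{8\sqrt{C_1}}w\,\sqrt{e^{2\tau}\nu}.
\]
We have $e^{2\tau}\le\Lambda^2$ and $\min(1,\tau)\le2(1-e^{-2\tau})$. Therefore
\[
e^{2\tau}\nu\le\Lambda^2+2m(e^{2\tau}-1)\le3\Lambda^2,
\]
and the theorem holds with $C=8\sqrt{3C_1}$.
\hfill$\square$

\begin{remark}[Concrete parameters]
A simple explicit case already gives small weights. For $n\ge2$, carry $(s,c_0,\dots,c_{m-1})$ through $\lfloor n/2\rfloor-1$ identity matrices and output $(c_a-s/2)_a$. Apply Lemma~\ref{lem:flat} to each matrix, with $b=\frac32$ for the last and $b=1$ for the others, and prepend one identity if $n$ is odd. Rescale to total gain $4\rho$ so that the largest entries of all layers agree, without repeating any neuron. This uses $m+2$ added neurons per layer, with weights at most
\[
\Big(6\rho\,\big(\tfrac4{m+2}\big)^{\lfloor n/2\rfloor}\Big)^{1/n}.
\]
Take $R=20$, $\delta=10^{-3}$ and $k=20$, as in~\cite{Zam26}, and $m=1000$. Then \emph{all} new weights are below $0.14$. The example in~\cite{Zam26} has hidden weights equal to $2$, and no choice of $g$ brings~\eqref{eq:old} below $1.74$.
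\end{remark}

\begin{remark}[Relative tolerances]
Like the prover of~\cite{Zam26}, ours perturbs neurons whose true value is zero, and ours may also report small negative values. Both features can be removed if the inputs have a coordinate fixed to $1$. Replace each added neuron of the first layer by two neurons that read only this coordinate, with weight $g$, and have opposite outgoing weights. Their contributions cancel in an exact evaluation. In place of a value $\delta u_a$, the prover reports $g+\delta\sigma(u_a)$ and $g+\delta\sigma(-u_a)$. These values are positive and have relative error at most $\delta/g$. Exact evaluation of all later layers then ends within $\delta$ of the target. The weight bound is unchanged, and the first layer has at most $2w$ added neurons.
\end{remark}

\section{Lower bound: smaller weights leave targets unreachable}

The converse applies to arbitrary networks, and to provers who err in every layer.

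\begin{theorem}[No steering below the threshold]\label{thm:lower}
Let $F=(A_1,\dots,A_k)$ have depth $k\ge2$, width at most $W$, output dimension $m$, and any $1$-Lipschitz activation. Let $0<\delta\le R/2$. Suppose that in each of $A_2,\dots,A_k$ the root mean square of the entries is at most
\[
\frac{\Lambda}{500\,W}.
\]
Then, on every input, the set of reachable outputs has volume at most $2^{-m/4}(2R)^m$. In particular, $F$ is not steerable at any input.
\end{theorem}

Thus every steerable network of width at most $\bar m+w$ has a weight of magnitude greater than $\Lambda/(500(\bar m+w))$. Whenever $\bar m=O(w)$, this matches the term $C\Lambda/w$ of Theorem~\ref{thm:steer} up to a constant, for all $m$, $k$ and $\rho\ge2$. So no bound on the new weights that is independent of $\bar m$, as both~\eqref{eq:old} and ours are, can be smaller by more than a constant factor.

\paragraph{Covering one layer.}
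For $y\in\mathbb R^d$ write $\|y\|_*:=\|y\|_2/\sqrt d$, so that $\|y\|_1/d\le\|y\|_*\le\|y\|_\infty$. Balls are closed and taken in this norm unless stated otherwise. The next lemma is a case of the dual Sudakov inequality. We include the usual proof to fix the constant.

\begin{lemma}\label{lem:cover}
Let $\Phi,t,r>0$. Let $A$ be a $d'\times d$ matrix with $d\le W$, whose entries have root mean square at most $\Phi/W$. Then the image under $A$ of a ball of radius $r$ is covered by at most $\exp(5\Phi^2/t^2)$ balls of radius $tr$. If $t\ge\Phi$, one ball suffices.
\end{lemma}

\begin{proof}
The matrix $B:=\sqrt{d/d'}\,A$ has Frobenius norm at most $\Phi$. After translating and rescaling, we must cover the image under $B$ of the Euclidean unit ball by Euclidean balls of radius $t$. If $t\ge\Phi$, the ball centered at $0$ does this.

Suppose $t<\Phi$. Let $\xi_1,\dots,\xi_N$ be points of the Euclidean unit ball with $\|B(\xi_i-\xi_j)\|_2>t$ for $i\ne j$. The set $E:=\{\xi:\|B\xi\|_2\le t/2\}$ is symmetric, and its translates $\xi_i+E$ are disjoint. Let $Z$ be a centered Gaussian vector with covariance $s^2I$, where $s^2=t^2/(8\Phi^2)$. Then $\mathbb E\|BZ\|_2^2\le t^2/8$, so $\Pr[Z\in E]\ge\frac12$ by Markov's inequality. By the symmetry of $E$,
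\[
\Pr[Z\in\xi_i+E]
=e^{-\|\xi_i\|_2^2/(2s^2)}\ \mathbb E\Big[\mathbf 1_E(Z)\cosh\frac{\langle Z,\xi_i\rangle}{s^2}\Big]
\ge\tfrac12e^{-4\Phi^2/t^2}.
\]
Hence $N\le2e^{4\Phi^2/t^2}\le e^{5\Phi^2/t^2}$. For a maximal such family, the balls of radius $t$ around the points $B\xi_i$ form a cover.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Fix the input and put
\[
\Phi:=\frac{\Lambda}{500},\qquad
\theta:=\min(n,\ln\rho),\qquad
q:=(\rho e^{-\theta})^{1/n},\qquad
b:=\delta q^n=Re^{-\theta}.
\]
Then $\theta\ge\ln2$, $q\ge1$ and $b\ge\delta$.

\smallskip
\emph{Propagating a cover.}
For $1\le i\le k$, let $Y_i$ be the set of vectors $A_i\widehat y_{i-1}$ that arise from $\delta$-consistent transcripts. We cover $Y_i$ by balls of radius $r_i:=\delta q^{i-1}/36$. The set $Y_1$ is a single point.

Suppose $i<k$ and $Y_i$ has been covered. Since $\sigma$ is $1$-Lipschitz, the possible values of $\widehat y_i$ are covered by equally many balls of radius $r_i+\delta\le37r_i$. Apply Lemma~\ref{lem:cover} to $A_{i+1}$ with $r=37r_i$ and $t=q/37$. This covers $Y_{i+1}$ by balls of radius $r_{i+1}$. After $n$ steps, $Y_k$ is covered by $N$ balls of radius $b/36$, where
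\begin{equation}\label{eq:N}
\ln N\le5\cdot37^2\,\frac{n\Phi^2}{q^2},
\qquad\text{and } N=1\text{ if }\Phi\le\tfrac1{37}.
\end{equation}

\smallskip
\emph{Counting the balls.}
We claim that $\ln N\le m\theta/4$. By~\eqref{eq:N} we may assume $\Phi>1/37$. Then
\[
(500^2-37^2)\,\Phi^2\le\Lambda^2-1=m(e^{2\tau}-1).
\]
Moreover, $(e^{2\tau}-1)/q^2\le e^2\theta/n$. Indeed, if $\tau\le1$ then $q=1$, $\theta/n=\tau$, and $e^{2\tau}-1\le(e^2-1)\tau$ by convexity. If $\tau>1$ then $q^2=e^{2\tau-2}$ and $\theta=n$. Substituting into~\eqref{eq:N} gives
\[
\ln N\le\frac{5\cdot37^2\,e^2}{500^2-37^2}\,m\theta\le\frac{m\theta}4.
\]

\smallskip
\emph{Volume.}
A reachable output $z$ satisfies $\|z-y\|_\infty\le\delta\le b$ for some $y\in Y_k$. If $y^\circ$ is the center of a ball of the cover that contains $y$, then
\[
f(z):=\sum_{a}\max\big(|z_a-y^\circ_a|-b,\,0\big)\le\|y-y^\circ\|_1\le\frac{mb}{36}.
\]
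For a fixed center, the set of all $z$ with $f(z)\le mb/36$ has volume at most
\[
\int_{\mathbb R^m}\exp\Big(\frac m6-\frac{6f(z)}b\Big)\,dz
=e^{m/6}\Big(2b+\frac{2b}6\Big)^m\le e^{m/3}(2b)^m.
\]
Sum over the $N$ centers, and use $b=Re^{-\theta}$ and $\frac13\le\frac\theta2$. The reachable outputs have volume at most
\[
(2R)^m\exp\Big(m\big(\tfrac\theta4+\tfrac13-\theta\big)\Big)\le(2R)^me^{-m\theta/4}\le2^{-m/4}(2R)^m.
\]
\hfill$\square$

\begin{remark}[Optimal depth]
Suppose instead that all weights are capped at $\gamma\ge g$, where $\gamma w\ge2C$ and $\bar m=O(w)$. By Theorem~\ref{thm:steer}, steering is possible once $\rho^{2/n}\le1+\gamma^2w^2/(2C^2m)$. By Theorem~\ref{thm:lower}, it requires $\rho^{2/n}\le1+O(\gamma^2w^2/m)$. Since $\ln(1+\lambda t)\le\lambda\ln(1+t)$ for $\lambda\ge1$ and $t\ge0$, the depth at which steering becomes possible is
\[
\Theta\Big(1+\frac{\ln(R/\delta)}{\ln(1+\gamma^2w^2/m)}\Big).
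\]
\end{remark}

\section{Takeaway}

At width $W\ge4m$, a cap on the weights rules out universal steering only if it is $O(\Lambda/W)$, and a cap of $\Lambda/(500W)$ does rule it out. Above a constant multiple of this threshold, every ReLU network that obeys the cap and uses at most half of the width has a steerable equivalent that also obeys it. As the depth grows the threshold falls to order $1/W$, well below the scale $1/\sqrt W$ of standard initializations.

Two limits should be kept in mind. Theorem~\ref{thm:lower} bounds the volume of the reachable outputs, and does not place them close to the true output. Also, when the original network is much wider than the added channel, our two bounds differ by a factor of order $\bar m/w$. Whether an attacker can always gain in that range by reusing the original neurons remains open.

\end{document}
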